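\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LP}{\textsc{LP}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}

\title{Inverse optimization with polynomially many oracle calls:\\ arbitrary cost functions and quasiconvex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse optimization problem asks for a smallest deviation vector that, subtracted from the costs, makes a given solution optimal. Bounds on the number of calls to an oracle for the underlying problem have mostly been proved for linear costs and for one objective at a time.

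We show that neither restriction is needed. For every lower semicontinuous quasiconvex objective, and for costs that are arbitrary real functions of the solutions, a randomized algorithm finds an exactly optimal deviation vector within given finite bounds, and its expected number of oracle calls is polynomial in the size of the ground set alone. More generally, such an objective can be minimized with polynomially many calls over any system of inequalities with $0,\pm1$ coefficients and arbitrary right-hand sides, given a bounding box and an oracle for a most violated inequality. The result covers multiple cost functions, convex side constraints and logarithmically many integer coordinates. It concerns oracle calls, not running time.

Randomization is necessary: deterministic algorithms need exponentially many calls already for the weighted $\ell_\infty$-norm and for the unweighted $\ell_1$-norm.
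\end{abstract}

\section{Introduction}

Inverse optimization asks how little the costs of an optimization problem have to be changed for a prescribed solution to become optimal. The subject started with the work of Burton and Toint~\cite{BT} on shortest paths; see~\cite{Heu} for a survey. Behind its many special cases stands a general question. Is an algorithm for the underlying problem, used as a black box, enough to solve the inverse problem exactly, with a number of calls that is polynomial in the size $n$ of the ground set?

B\'erczi, Mendoza-Cadena and Varga~\cite{BMV1,BMV2} approach this question objective by objective. Their Newton-type algorithms make $O(n)$ calls for the weighted bottleneck Hamming distance, and pseudo-polynomially many for the weighted $\ell_\infty$-norm and the weighted span. They rely on the fact that, for these objectives, an optimal deviation vector is described by one or two parameters. On the other hand, their count of iterations for the $\ell_\infty$-norm never uses that the cost of a solution is the sum of the costs of its elements. This suggests asking the question for arbitrary objectives and arbitrary costs at the same time.

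As an example, consider a buyer who values bundles of goods in an arbitrary way, and who can only be asked for a favorite bundle at given prices. A regulator wants to make a certain bundle the favorite through taxes and subsidies that are as small as possible in some convex sense. Exponentially many unknown real numbers are now involved, and they may live on exponentially many scales. We show that polynomially many questions suffice if they may be chosen at random, and that otherwise they do not.

\paragraph*{Previous work.}
For linear costs, Ahuja and Orlin~\cite{AO} reduced the inverse problem under the $\ell_1$- and $\ell_\infty$-norms to the underlying problem in weakly polynomial time. Zhang and Liu~\cite{ZL} obtained strongly polynomial algorithms for the $\ell_\infty$-norm from Radzik's analysis of Newton's method~\cite{Rad}. Dadush, Koh, Natura and V\'egh~\cite{DKNV} accelerated that method to $O(n\log n)$ iterations, and Goemans, Gupta and Jaillet~\cite{GGJ} analyzed it for submodular functions. These Newton methods search for a single parameter.

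For explicit linear programs, Tardos~\cite{Tar} gave an algorithm whose number of steps depends on the constraint matrix only. Cui, Li and Miao~\cite{CLM} extended her theorem to separable convex quadratic objectives, and strongly polynomial algorithms for all explicit linear programs have recently been announced, see~\cite{SPLP}. Such algorithms read all the constraints, of which an inverse problem has exponentially many. In the oracle model, the bounds of Frank and Tardos~\cite{FT} and of Dadush, V\'egh and Zambelli~\cite{DVZ} are independent of a linear objective, but depend on the right-hand sides. This cannot be avoided if the oracle may return any violated inequality~\cite[Proposition~1.4]{DVZ}. In inverse optimization, however, the oracle returns a \emph{most} violated one.

We borrow several tools: the reweighting of Clarkson~\cite{Cla}, centerpoints~\cite{BO}, the halving of candidate hypotheses and the splitting of experts from learning theory~\cite{MT,BPS}, containers in the spirit of~\cite{BKMS}, and the passage to a dense subspace from Forster decompositions~\cite{DKT}. Section~\ref{sec:lp} uses the isolation lemma~\cite{MVV,BV} and a rescaling step reminiscent of~\cite{DV}.

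\paragraph*{Problem definitions.}
Let $S=[n]$, let $\cF\subseteq2^S$ be the family of solutions, and let $F^*\in\cF$ be the input solution. A \emph{cost function} is any map $c\colon\cF\to\R$. Given $p\in\R^S$, the oracle $\cO$ returns a set $F\in\cF$ minimizing $c(F)-p(F)$ together with $c(F)$, where $p(F)=\sum_{s\in F}p(s)$. The value $c(F^*)$ is known. For linear $c$, this is the oracle of~\cite{BMV1}.

The \emph{objective} is a known function $\varphi\colon\R^n\to\R\cup\{+\infty\}$ whose sublevel sets are closed and convex. Examples are all norms, the weighted span and the weighted bottleneck Hamming distance, and the value $+\infty$ can express closed convex side constraints. The \emph{domain} is a known closed set $D\subseteq\R^n$ of \emph{Helly number} at most $h$. This means that finitely many convex sets have a common point in $D$ whenever any $h$ of them do. The main case is $D=\R^n$ with $h=n+1$. For $D=\mathbb{Z}^d\times\R^{n-d}$ one can take $h=2^d(n-d+1)$, see~\cite{AW}. Finally, $Q=\{p\mid\ell\le p\le u\}$ is a box with finite bounds of arbitrary size. The \emph{inverse problem} is to minimize $\varphi(p)$ over those $p\in Q\cap D$ for which $F^*$ minimizes $c(F)-p(F)$.

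We solve a more general problem. Let $U=\{0,\pm1\}^n\setminus\{0\}$. A \emph{hidden system} is a finite set of inequalities $a\cdot y\le b$ with $a\in U$ and $b\in\R$, of which only those defining $Q$ are known. Its solution set is denoted by $P$. A \emph{query} at $y$ either confirms that $y\in P$, or returns an inequality maximizing $a\cdot y-b$. The task is to minimize $\varphi$ over $P\cap D$, or to report that this set is empty. The inverse problem corresponds to the inequalities
\begin{equation}\label{eq:inv}
p(F)-p(F^*)\le c(F)-c(F^*)\qquad(F\in\cF,\ F\ne F^*),
\end{equation}
for which a query is one call to $\cO$. We count queries only. Computations with known real numbers, including the minimization of $\varphi$ over explicitly given sets, are free.

\paragraph*{Our results.}
Our main result, Theorem~\ref{thm:main}, is a randomized algorithm that always returns an exact minimizer of $\varphi$ over $P\cap D$ and makes an expected number of queries polynomial in $n$ and $h$. The polynomial does not depend on the objective, the bounds, the right-hand sides or the number of inequalities. Corollary~\ref{cor:inv} states the consequence for inverse problems with multiple cost functions. Theorem~\ref{thm:lower} shows that deterministic algorithms need exponentially many calls, so for them a pseudo-polynomial dependence on the weights, as in~\cite{BMV1}, is unavoidable for general costs.

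The core of the paper is a deterministic reduction from arbitrary objectives to linear ones. It follows the scheme below.
\begin{description}\itemsep0em
\item[Step 1.] Give unit weight to every vector in $U$.
\item[Step 2.] Find a point $y$ that is at least as good as the optimum, and an explicit set of small relative weight that contains the left-hand side of every inequality violated by $y$.
\item[Step 3.] If $y\in P$, stop. Otherwise double the weights in that set and return to Step~2.
\end{description}
Clarkson's algorithm performs Step~2 by inspecting all the inequalities. Here this is impossible, as slightly violated inequalities are hidden behind strongly violated ones. Nor is there a proximity theorem for a general objective. We instead maintain weighted guesses about the position of the optimum relative to the points of $P$ found so far, and prove that the correct guess has to be refined only polynomially many times.

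Section~\ref{sec:lin} introduces the geometric tools on the easy case of linear costs. Section~\ref{sec:red} contains the reduction. Section~\ref{sec:lp} supplies the subroutine for linear objectives, the only place where randomness is used, and completes the proof. The lower bound is proved in Section~\ref{sec:lower}.

\section{Linear cost functions}\label{sec:lin}

We fix a canonical optimum in Section~\ref{sec:opt}, define centers and regions in Section~\ref{sec:cen}, and apply them to linear costs in Section~\ref{sec:alglin}.

\subsection{Optimal deviation vectors}\label{sec:opt}

Write $y\prec z$ if $(\varphi(y),y_1,\dots,y_n)$ is lexicographically smaller than $(\varphi(z),z_1,\dots,z_n)$. Every nonempty compact set has a $\prec$-smallest element. If $P\cap D\neq\emptyset$, we denote its smallest element by $y^*$. The set $\{y\mid y\prec z\}$ is the union of the two convex sets
\[
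\{y\mid\varphi(y)<\varphi(z)\}\quad\text{and}\quad\{y\mid\varphi(y)\le\varphi(z),\ y<_{\rm lex}z\},
\]
and $\{y\mid y\preceq z\}$ is a union of two convex sets in the same way.

\begin{lemma}\label{lem:basis}
If $P\cap D\ne\emptyset$, then the system has at most $2h$ inequalities such that every $y\in D$ with $y\prec y^*$ violates one of them.
\end{lemma}
\begin{proof}
Each of the two convex sets forming $\{y\mid y\prec y^*\}$ is disjoint from $P\cap D$. By the definition of $h$, this is witnessed by at most $h$ inequalities for each.
\end{proof}

\subsection{Centers and regions}\label{sec:cen}

\begin{lemma}\label{lem:center}
Every finite nonempty family of points of $Q\cap D$ with positive weights has a \emph{center} $y\in Q\cap D$ with the following properties.
\begin{enumerate}\itemsep0em
\item[(i)] The points $z\succeq y$ carry at least half of the weight.
\item[(ii)] For every $x\in\R^n$, the points with $x\cdot z\ge x\cdot y$ carry at least a $1/(4h)$ fraction of the weight.
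\end{enumerate}
\end{lemma}
\begin{proof}
Let $z'$ be a weighted median with respect to $\prec$. One of the two convex sets forming $\{z\mid z\preceq z'\}$ contains a subfamily $Y$ with at least a quarter of the weight. Consider the subfamilies of $Y$ with more than a $1-1/h$ fraction of the weight of $Y$. Any $h$ of them share a point, so their convex hulls have a common point $y\in D$. As $y$ lies in the convex hull of $Y$, we have $y\in Q$ and $y\preceq z'$, which gives~(i). If (ii) failed, then $\{z\in Y\mid x\cdot z<x\cdot y\}$ would be one of these subfamilies, but its convex hull misses $y$.
\end{proof}

Let $\cL$ be a finite set of affine functions that is closed under negation. The \emph{regions} of $\cL$ are the polytopes
\[
R(\cL,y)=\{z\in Q\mid f(z)\ge0\text{ for all }f\in\cL\text{ with }f(y)\ge0\}\qquad(y\in Q\cap D).
\]
A region is determined by the signs of the functions at $y$. By the standard bound on the number of faces of a hyperplane arrangement, there are at most $(2|\cL|+1)^n$ regions. The \emph{representative} of a polytope $R$ that meets $D$ is the $\prec$-smallest point of $R\cap D$.

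\subsection{Algorithm}\label{sec:alglin}

\begin{thm}\label{thm:lin}
For a known linear cost function, the inverse problem can be solved deterministically with $O(hn^2)$ calls to $\cO$.
\end{thm}
\begin{proof}
Let $\cL$ consist of the functions $p\mapsto\pm\big((c-p)(F)-(c-p)(F^*)\big)$ for all $F\subseteq S$, and list the representatives of its $2^{O(n^2)}$ regions. While the list is nonempty, query a center $y$ of it with respect to unit weights. If $y\in P$, record $y$ and delete all $z\succeq y$. If a violated inequality $a\cdot y\le b$ is returned, delete all $z$ with $a\cdot z\ge a\cdot y$. By Lemma~\ref{lem:center}, this takes $O(hn^2)$ calls.

If $y^*$ exists, then $R(\cL,y^*)\subseteq P$, so $y^*$ is on the list. It can only be deleted by a feasible center $y\preceq y^*$. Hence the smallest recorded point is $y^*$, and if nothing is recorded, the problem is infeasible.
\end{proof}

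\section{Arbitrary cost functions}\label{sec:red}

When the right-hand sides are unknown, no finite list is guaranteed to contain $y^*$. In this section we assume that $P\neq\emptyset$, and that a subroutine \LP{} returns, for an integer vector $x$, a point $v^x\in P$ maximizing $x\cdot y$ over $P$. Section~\ref{sec:test} describes the vectors for which it is called, Section~\ref{sec:alg} presents the algorithm for Step~2, and Section~\ref{sec:split} proves the key bound. The reduction is completed in Section~\ref{sec:rew}.

Let $V$ be the set of points returned by \LP{} so far. The \emph{container} of $y\in\R^n$ is
\[
A(y)=\{a\in U\mid a\cdot y>a\cdot v\text{ for all }v\in V\}.
\]
It is known explicitly and shrinks as $V$ grows. Since $V\subseteq P$, it contains the left-hand side of every inequality violated by $y$. Fix a probability measure $\mu$ on $U$, and set
\[
\varepsilon=\frac1{4h},\qquad\gamma=\frac{\varepsilon}{n(n+1)}.
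\]
We call $y$ \emph{light} if $\mu(A(y))\le\varepsilon$.

\subsection{Test vectors}\label{sec:test}

\begin{lemma}\label{lem:test}
Let $A'\subseteq U$ with $\mu(A')>\varepsilon$. Then there are a subspace $W\ne\{0\}$, a basis $g_1,\dots,g_d$ of $W$ contained in $A\coloneqq A'\cap W$, and an integer vector $x_0$ with $\|x_0\|_\infty\le X\coloneqq2n(n!)^{n+2}$ such that
\[
x_0\pm2g_i\in\cone(A\setminus T)\quad\text{for all $i\in[d]$ and all $T\subseteq U$ with $\mu(T)\le\gamma$.}
\]
\end{lemma}
\begin{proof}
Let $W$ be a subspace of smallest dimension $d$ with $\mu(A'\cap W)>\varepsilon d/n$. The space $\R^n$ has this property and $\{0\}$ does not. A proper subspace of $W$ contains measure at most $\varepsilon(d-1)/n$ from $A$. Hence $A$ still spans $W$ after the removal of any set of measure at most $\varepsilon/n=(n+1)\gamma$. Therefore any $n+1$ of the cones $\cone(A\setminus T)$ with $\mu(T)\le\gamma$ have a common interior point relative to $W$. By Helly's theorem, all of them do.

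As the cones are generated by members of $U$, the equations of $W$ and the facet inequalities $f\cdot x\ge0$ of the cones can be written with integer coefficients of absolute value at most $n!$. We have shown that the system consisting of $x\in W$ and all inequalities $f\cdot x\ge1$ is solvable. By Cramer's rule, after clearing denominators, it has an integer solution with entries at most $(n!)^{n+1}$ in absolute value. Let $x_0$ be $2n\cdot n!$ times this solution. Then $f\cdot x_0\ge2n\cdot n!\ge|f\cdot2g_i|$ for all $f$ and for any basis $g_1,\dots,g_d\in A$.
\end{proof}

The $2d$ vectors $x_0\pm g_i$ are the \emph{test vectors} of $A'$. By convexity, each cone in the lemma contains $x_0$, every test vector $x$, and all vectors $x\pm g_j$. Set $C=n\cdot n!\,(X+2)$, so $\log C=O(n^2\log (2n))$. Cramer's rule gives the following property.
\begin{itemize}
\item[$(*)$] If a member of $U$ or one of the vectors $x_0$, $x$, $x\pm g_j$ is a linear combination of independent members of $U$, then the coefficients have a common denominator of at most $C$, and their absolute values add up to at most $C$.
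\end{itemize}
For $z\in\R^n$, let $\|z\|_W=\max\{|a\cdot z|\mid a\in U\cap W\}$. By $(*)$, we have $|x\cdot z|\le C\|z\|_W$ if $x$ is $x_0$ or a test vector, and
\begin{equation}\label{eq:span}
\|z\|_W\le C\max_i|a_i\cdot z|\quad\text{whenever $W$ lies in the span of $a_1,\dots,a_r\in U$.}
\end{equation}

\begin{lemma}\label{lem:deep}
If $x$ is a test vector and $x\cdot z\le0$, then $T=\{a\in A\mid a\cdot z\le-\|z\|_W/C^2\}$ has measure greater than $\gamma$.
\end{lemma}
\begin{proof}
If $\|z\|_W=0$, then $T=A$ and $\mu(A)>\varepsilon/n$. Otherwise, by~\eqref{eq:span}, there is a vector $g=\pm g_j$ with $(x+g)\cdot z\le-\|z\|_W/C$. Suppose that $\mu(T)\le\gamma$. Then $x+g$ is a nonnegative combination of independent members of $A\setminus T$, with coefficients adding up to at most $C$. This gives $(x+g)\cdot z>-\|z\|_W/C$, a contradiction.
\end{proof}

To \emph{probe} a point $y$, repeat the following as long as $y$ is not light. Apply Lemma~\ref{lem:test} to $A(y)$, and call \LP{} for each test vector. If this decreases $\mu(A(y))$ by at most $\gamma$, stop and return the \emph{obstruction} consisting of $W$, $A$, $x_0$, the test vectors $x$ and the points $v^x$. Probing takes at most $2n/\gamma$ calls to \LP, and it either returns an obstruction or makes $y$ light. In an obstruction,
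\begin{equation}\label{eq:viol}
x\cdot y>x\cdot v^x\quad\text{for every test vector $x$,}
\end{equation}
since otherwise Lemma~\ref{lem:deep} with $z=y-v^x$ shows that measure greater than $\gamma$ has left the container.

\subsection{Algorithm}\label{sec:alg}

Let $N=12C^{12}$ and $m=(n/\gamma)(n+1/\gamma)$. For a list $\Lambda$ of points, let $\cL_\Lambda$ be the set of affine functions
\[
z\mapsto k_0\cdot z+\sum_{v\in\Lambda}k_v\cdot v,\qquad\text{where } k_0,k_v\in\{-N,\dots,N\}^n.
\]
If $|\Lambda|\le2nm$, then $\cL_\Lambda$ has at most $Z\coloneqq\big(2(2N+1)^{n(1+2nm)}+1\big)^n$ regions, and $\log Z$ is polynomial in $n$ and $h$.

A \emph{guess} consists of a list $\Lambda$, a polytope $R$ and a positive weight. To \emph{split} it by an obstruction, append the points $v^x$ of the obstruction to $\Lambda$, obtaining $\Lambda'$. Then replace the guess by one guess with list $\Lambda'$ for each region of $\cL_{\Lambda'}$, each with $1/(2Z)$ times the old weight. A guess that has arisen from $m$ successive splits is deleted instead. In either case, at least half of its weight is lost. Step~2 is carried out by Algorithm~\ref{alg:light}.

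\begin{algorithm}[ht]
\caption{Finding a light point that is at least as good as the optimum}\label{alg:light}
\DontPrintSemicolon
\KwIn{A probability measure $\mu$ on $U$.}
\KwOut{A light point $y\in Q\cap D$ with $y\preceq y^*$, provided that $y^*$ exists.}
start with one guess, with empty list, polytope $Q$ and weight $1$\;
\For{$\lceil8hm\ln(2Z)\rceil+1$ iterations, or until no guess is left}{
let $y$ be a center of the weighted representatives of the guesses, and probe $y$\;
\eIf{an obstruction is returned}{
split every guess whose representative $z$ satisfies $x_0\cdot z\ge x_0\cdot y$\;
}{
record $y$, and delete every guess whose representative $z$ satisfies $z\succeq y$\;
}
}
\Return{the $\prec$-smallest recorded point, or \texttt{Infeasible} if there is none}\;
\end{algorithm}

\subsection{Bounding the number of splits}\label{sec:split}

Assume that $y^*$ exists. The initial guess is called \emph{correct}. When the correct guess is split, the new guess with polytope $R(\cL_{\Lambda'},y^*)$ becomes the correct one. The polytopes of the successive correct guesses are nested and contain $y^*$.

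The iterations in which the correct guess is selected for splitting are called \emph{stages}, and are numbered $1,2,\dots$ For stage $t$, let $y_t$ be the center, let $W_t$ and $A_t$ come from the obstruction, and let $R_t$ be the polytope of the correct guess before the split. Define
\[
\rho_t=\max_{z\in R_t}\|z-y^*\|_{W_t},\qquad\lambda_t=\max_x\|v^x-y^*\|_{W_t},
\]
where $x$ runs over the test vectors of the stage. Thus $\rho_t$ is the precision of the guess, and $\lambda_t$ is the distance of the new points from the optimum. Let $v_t$ be a point $v^x$ attaining $\lambda_t$, and put
\[
B_t=\{a\in A_t\mid a\cdot(v_t-y^*)\ge\lambda_t/C^2\}.
\]
Since $x\cdot(y^*-v^x)\le0$, Lemma~\ref{lem:deep} gives $\mu(B_t)>\gamma$.

\begin{lemma}\label{lem:close}
For every stage $t$ we have $\rho_t>0$ and $\lambda_t<C^4\rho_t$. If $s<t$ and $B_s\cap A_t\ne\emptyset$, then $\lambda_s<C^4\rho_t$.
\end{lemma}
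\begin{proof}
By~\eqref{eq:viol} and $y^*\in P$, we have $(x_0\pm g_i)\cdot(y_t-y^*)>0$ for all $i$. The representative $z$ of $R_t$ satisfies $x_0\cdot z\ge x_0\cdot y_t$. Hence
\[
|g_i\cdot(y_t-y^*)|<x_0\cdot(y_t-y^*)\le x_0\cdot(z-y^*)\le C\rho_t.
\]
So $\rho_t>0$, and $\|y_t-y^*\|_{W_t}\le C^2\rho_t$ by~\eqref{eq:span}.

If $s<t$, take $a\in B_s\cap A_t$. If $s=t$, take a vector $a\in B_t$ that is still in the container of $y_t$ when the obstruction is returned, which exists as $\mu(B_t)>\gamma$. In both cases $a\in W_t$ and $a\cdot y_t>a\cdot v_s$. Therefore
\[
\lambda_s/C^2\le a\cdot(v_s-y^*)<a\cdot(y_t-y^*)\le C^2\rho_t.\qedhere
\]
\end{proof}

Assign to stage $t$ the nonempty interval $I_t=[\lambda_t/C^5,\rho_t]$. We show that few of these intervals are pairwise disjoint, and that few of them have a common point.

\begin{lemma}\label{lem:disjoint}
At most $n/\gamma$ of the intervals $I_t$ are pairwise disjoint.
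\end{lemma}
\begin{proof}
List some pairwise disjoint intervals in the order of their stages. By the Erd\H{o}s--Szekeres theorem, it suffices to bound the length of a descending subsequence by $1/\gamma$, and that of an ascending one by $n$.

If $s<t$ and $I_t$ lies below $I_s$, then $\rho_t<\lambda_s/C^5$, so $B_s\cap B_t=\emptyset$ by Lemma~\ref{lem:close}. As each $B_t$ has measure greater than $\gamma$, the first bound follows.

If $s<t$ and $I_t$ lies above $I_s$, then $\rho_s<\lambda_t/C^5<\rho_t/C$. Suppose that $W_t$ lies in the sum of the spaces $W_s$ of the earlier terms of an ascending subsequence. Then $R_t\subseteq R_s$ and~\eqref{eq:span} give $\rho_t\le C\max_s\rho_s$, a contradiction. So every term increases the dimension of the sum, and the second bound follows.
\end{proof}

The next lemma is where the regions are used. The scale $\theta$ in it is unknown to the algorithm. The proof builds, from the points on the list, a number $r$ that is not much larger than $\theta$ and can serve as a unit of length.

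\begin{lemma}\label{lem:common}
Every $\theta>0$ lies in at most $n+1/\gamma$ of the intervals $I_t$.
\end{lemma}
\begin{proof}
Consider only the stages with $\theta\in I_t$, so that $\lambda_t\le C^5\theta$ and $\rho_t\ge\theta$. Call such a stage $t$ \emph{covered} if the part $T$ of $A_t$ outside the sets $A_s$ of the earlier such stages has measure at most $\gamma$. At most $1/\gamma$ stages are not covered. We claim that after a covered stage $t$, every point $z$ in the polytope of the correct guess satisfies
\begin{equation}\label{eq:fine}
\|z-y^*\|_{W_t}\le\theta/(2C).
\end{equation}
Given the claim, the space $W_{t'}$ of a covered stage cannot lie in the sum of the spaces of the earlier covered stages, since~\eqref{eq:span} would give $\rho_{t'}\le\theta/2$. Hence at most $n$ stages are covered, and the lemma follows.

To prove the claim, write $W=W_t$. By Lemma~\ref{lem:test}, the set $A_t\setminus T$ spans $W$ and its cone contains $x_0$. So it contains a basis $a_1,\dots,a_d$ of $W$ with $x_0=\sum_i\alpha_ia_i$ and $\alpha\ge0$. Here $\alpha\ne0$, because $x_0\cdot(y_t-y^*)>0$. For each $i$, choose an earlier stage $s_i$ with $\theta\in I_{s_i}$ and $a_i\in A_{s_i}$. Let $\bar z\in\R^n$ be a solution of the equations $a_i\cdot\bar z=a_i\cdot v_{s_i}$ for $i\in[d]$. Then $|a_i\cdot(\bar z-y^*)|\le\lambda_{s_i}\le C^5\theta$, and so $\|\bar z-y^*\|_W\le C^6\theta$.

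Since $a_i\in A_t$, we have $a_i\cdot y_t>a_i\cdot\bar z$ for all $i$, and hence $x_0\cdot y_t>x_0\cdot\bar z$. Therefore the function
\[
z\mapsto x_0\cdot(\bar z-z)=\sum_i\alpha_i\,a_i\cdot v_{s_i}-x_0\cdot z
\]
is negative at the representative of $R_t$. By $(*)$, a positive multiple of it belongs to $\cL_\Lambda$, where $\Lambda$ is the list before the split. The first stage is not covered, so $R_t=R(\cL_\Lambda,y^*)$, and the function must be negative at $y^*$ as well. That is,
\begin{equation}\label{eq:side}
x_0\cdot(y^*-\bar z)>0.
\end{equation}

Let $r$ be the maximum of $x\cdot(v^x-\bar z)$ over the test vectors of stage $t$. Then $r\le C(\lambda_t+C^6\theta)\le2C^7\theta$. As $y^*\in P$, we have $(x_0\pm g_i)\cdot(y^*-\bar z)\le r$. Together with~\eqref{eq:side}, this yields
\[
|g_i\cdot(y^*-\bar z)|<r\qquad\text{for all }i\in[d].
\]
Put $G=4C^9$, and consider the functions $z\mapsto G\,g_i\cdot(z-\bar z)-kr$ for the integers $k$ with $|k|\le G$. Expand $g_i$ and the test vector attaining $r$ in the basis $a_1,\dots,a_d$. This writes each function as a rational combination of the coordinates of $z$ and of points on the new list $\Lambda'$. By $(*)$, the coefficients are at most $3GC$ in absolute value and have a common denominator of at most $C^2$. Since $3GC^3=N$, a positive multiple of each function belongs to $\cL_{\Lambda'}$.

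Consequently, on $R(\cL_{\Lambda'},y^*)$ the value $g_i\cdot(z-\bar z)$ stays between two consecutive multiples of $r/G$. By~\eqref{eq:span}, every point $z$ of this region satisfies $\|z-y^*\|_W\le Cr/G\le\theta/(2C)$, which is~\eqref{eq:fine}.
\end{proof}

\begin{lemma}\label{lem:light}
If $y^*$ exists, then Algorithm~\ref{alg:light} returns a light point $y\in Q\cap D$ with $y\preceq y^*$.
\end{lemma}
\begin{proof}
A finite family of closed intervals with at most $\nu$ pairwise disjoint members can be pierced by at most $\nu$ of their right endpoints. These endpoints are positive by Lemma~\ref{lem:close}. By Lemmas~\ref{lem:disjoint} and~\ref{lem:common}, there are thus at most $m$ stages. So the correct guess is never deleted for having been split too often, and its weight is always at least $(2Z)^{-m}$.

By Lemma~\ref{lem:center}, each iteration multiplies the total weight by at most $1-1/(8h)$. At the end, the total weight is therefore less than $(2Z)^{-m}$. Hence the correct guess was deleted when some light point $y$ was recorded, and its representative $z$ satisfied $y\preceq z\preceq y^*$. The returned point is no larger than $y$, and light points remain light as $V$ grows.
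\end{proof}

\subsection{Reweighting}\label{sec:rew}

\begin{thm}\label{thm:red}
If $P\ne\emptyset$, then a deterministic algorithm finds $y^*$ or reports that $P\cap D=\emptyset$, using a number of queries and calls to \LP{} that is polynomial in $n$ and $h$. The subroutine is only called for integer vectors with $\|x\|_\infty\le C$.
\end{thm}
\begin{proof}
We may assume that $Q\cap D\neq\emptyset$. Start with unit weights on $U$, and perform at most $12nh$ rounds. In each round, run Algorithm~\ref{alg:light} with $\mu$ proportional to the weights, and query the returned point $y$. If $y\in P$, output $y$. Otherwise double the weights on $A(y)$. Report $P\cap D=\emptyset$ if Algorithm~\ref{alg:light} returns \texttt{Infeasible} or the rounds are exhausted.

\medskip\noindent\emph{Number of calls.} A round makes one query and $O(hm\log Z\cdot n/\gamma)$ calls to \LP, which is polynomial in $n$ and $h$.

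\medskip\noindent\emph{Correctness.} If $P\cap D=\emptyset$, no point is output. Otherwise every round has $y\preceq y^*$ by Lemma~\ref{lem:light}, so $y\in P$ implies $y=y^*$. In a round with $y\notin P$, we have $y\prec y^*$, so $A(y)$ contains the left-hand side of one of the inequalities of Lemma~\ref{lem:basis}. The total weight grows by a factor of at most $1+\varepsilon$. After $t$ such rounds,
\[
2^{t/(2h)}\le3^n(1+\varepsilon)^t\le3^ne^{t/(4h)},
\]
which gives $t<12nh$. Hence $y^*$ is found.
\end{proof}

\section{Linear objectives}\label{sec:lp}

It remains to implement \LP. Fix an integer vector $x$ with $\|x\|_\infty\le C$. In Section~\ref{sec:simp} we turn the problem into the search for a simplex. The algorithm is given in Section~\ref{sec:alglp} and analyzed in Section~\ref{sec:ana}, and Section~\ref{sec:multi} derives the main result. In this section $\|\cdot\|$ is the $\ell_\infty$-norm and $L=2n$.

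\subsection{Optimal simplices}\label{sec:simp}

Add the inequality $0\cdot y\le0$ to the system, and call the pairs $(a,b)$ \emph{rows}. A query at $y$ then yields a row maximizing $a\cdot y-b$. Let
\[
M=(n+1)!+1,\qquad x'=M^nx+(M^{n-1},\dots,M,1),\qquad\bar x=\frac{x'}{M\|x'\|},\qquad\kappa=\frac1{M^2\|x'\|}.
\]
A hyperplane spanned by points of $\{0,\pm1\}^n$ has an integer equation $\alpha_0+\alpha\cdot a=0$ with $0<\|\alpha\|_1<M$. For such $\alpha$, the number $\alpha\cdot x'$ is nonzero, it has the sign of $\alpha\cdot x$ if the latter is nonzero, and $|\alpha\cdot\bar x|<1$. Hence $|\alpha_0+\alpha\cdot\bar x|\ge M\kappa$, and in particular $\bar x$ lies on no such hyperplane.

A \emph{simplex} is a set $B$ of $n+1$ rows whose vectors are affinely independent and have $\bar x$ in their convex hull. By Carath\'eodory's theorem, every set of rows whose vectors have $\bar x$ in their convex hull contains a simplex. For example, the zero row and $n$ of the bounds form one. The convex hull of the vectors of a simplex contains the cube of radius $\kappa$ around $\bar x$, so
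\begin{equation}\label{eq:sharp}
\max_{(a,b)\in B}(a-\bar x)\cdot z\ge\kappa\|z\|\qquad\text{for all }z\in\R^n.
\end{equation}
It also contains $\delta x$ for all small $\delta\ge0$. Indeed, $\alpha_0+\alpha\cdot\bar x>0$ implies that either $\alpha_0>0$, or $\alpha_0=0$ and $\alpha\cdot x\ge0$.

Let $f(y)=\max\{(a-\bar x)\cdot y-b\}$, where the maximum is over all rows. This function is convex and $L$-Lipschitz, and by~\eqref{eq:sharp} it has a minimizer $y^\circ$. The \emph{slack} of a row is $s=f(y^\circ)-(a-\bar x)\cdot y^\circ+b\ge0$. By optimality, $\bar x$ lies in the convex hull of the vectors of the rows with zero slack, so these rows contain a simplex $B^\circ$. Hence
\begin{equation}\label{eq:growth}
f(y)\ge f(y^\circ)+\kappa\|y-y^\circ\|\qquad\text{for all }y\in\R^n.
\end{equation}
For a simplex $B$, let $y_B$ be the point where $(a-\bar x)\cdot y-b$ takes the same value $t_B$ for all rows of $B$. The \emph{gap} of $B$ is $\Delta_B=f(y_B)-t_B\geq0$.

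\begin{lemma}\label{lem:gap}
If $P\ne\emptyset$, then $y^\circ$ maximizes $x\cdot y$ over $P$. If all rows of a simplex $B$ have slack at most $\tau$, then
\[
\kappa\|y_B-y^\circ\|\le\Delta_B\le(1+L/\kappa)\tau.
\]
\end{lemma}
\begin{proof}
All rows of $B^\circ$ attain the maximum violation at $y^\circ$, and $0$ lies in the convex hull of their vectors. So $y^\circ$ minimizes the maximum violation. If $P\ne\emptyset$, this minimum is $0$, so $y^\circ\in P$ and the rows of $B^\circ$ are tight. As $x$ lies in the cone of their vectors, $y^\circ$ is optimal.

By~\eqref{eq:sharp}, $f(y_B)\ge f(y^\circ)\ge t_B+\kappa\|y^\circ-y_B\|$, which is the first inequality. The number $f(y^\circ)-t_B$ is a convex combination of the slacks in $B$, so it lies in $[0,\tau]$. Each row of $B$ therefore satisfies $(a-\bar x)\cdot(y_B-y^\circ)=t_B-f(y^\circ)+s\le\tau$. By~\eqref{eq:sharp}, $\|y_B-y^\circ\|\le\tau/\kappa$, and the second inequality follows from the Lipschitz property.
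\end{proof}

It thus suffices to find a simplex with gap $0$. For $\rho>0$, we magnify $f$ around $y^\circ$ by setting
\[
H_\rho(z)=1+\frac{f(y^\circ+\rho z)-f(y^\circ)}\rho=\max\{1+(a-\bar x)\cdot z-s/\rho\}.
\]
The expression inside the maximum is the \emph{value} of the row at $z$. We have $1+\kappa\|z\|\le H_\rho(z)\le1+L\|z\|$, and decreasing $\rho$ does not increase any value.

\subsection{Algorithm}\label{sec:alglp}

Let $K$ be the least integer with $(1+\frac1{2n})^K>2\big(2(1+L)/\kappa\big)^n$, and set
\[
J=\lceil\log_2(3+3^{K+1}L)\rceil,\quad\eta=\frac1{24KL},\quad\omega=\frac1{4qL},\quad\zeta=\frac{\eta\omega}{2L},\quad I=2K\Big(\frac{12qJ(J+1)}{\eta\omega}+1\Big).
\]
Here $q$ is the least positive integer with $2I\cdot3^{n^2}(1-\frac1{6K})^q\le\frac12$. Since $\log(1/\kappa)$ is polynomial in $n$ and $I$ is quadratic in $q$, all of $K$, $J$, $q$, $I$ and $1/\zeta$ are polynomial in $n$.

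The algorithm maintains a simplex $B$, initially the one formed by the zero row and the bounds. It also maintains a parallelepiped $E=\{e+\Gamma\xi\mid\|\xi\|\le1\}$, initially $[-1,1]^n$. Let $E^+$ be the larger parallelepiped given by $\|\xi\|\le1+1/n$. While $\Delta_B>0$, the algorithm performs the following iteration.
\begin{enumerate}\itemsep0em
\item Set $\rho=2^{-J}\Delta_B/(1+L/\kappa)$, and find a point $\tilde y$ with $\|\tilde y-y^\circ\|\le\zeta\rho$.
\item Sample $q$ rows independently, each as follows. Draw $z\in E^+$ and $\psi\in[-1,1]^n$ independently and uniformly. Let $j\ge0$ be the least integer with $2^j\ge1+(f(\tilde y+\rho z)-f(\tilde y))/\rho$. Take the row returned by a query at $\tilde y+\rho(z+\eta2^j\psi)$.
\item If the sample contains a simplex $B'$, replace $B$ by $B'$ provided that $\Delta_{B'}<\Delta_B$.
\item If it contains no simplex, choose a normal $v$ of a hyperplane spanned by points of $\{0,\pm1\}^n$ such that $(a-\bar x)\cdot v<0$ for all sampled rows. Scale $v$ so that $v'=\Gamma^{-1}v$ has $\|v'\|=1/(2n)$, attained in coordinate $i$. \emph{Stretch} $E$, that is, replace it by its image under the affine map
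\[
\pi(e+\Gamma\xi)=e+\Gamma\xi+\big(1+\operatorname{sgn}(v'_i)\,\xi_i\big)v.
\]
\end{enumerate}
After $K$ stretches the current \emph{run} ends, and a new one starts with $E=[-1,1]^n$.

For item~1, recall that $O(n^2\log(2n/\delta))$ evaluations of a convex function and a subgradient suffice to minimize it on a cube up to $\delta$ times its variation there~\cite{NY}. By Lemma~\ref{lem:gap}, $y^\circ$ lies in the cube of radius $\Delta_B/\kappa$ around $y_B$. By~\eqref{eq:growth}, $\tilde y$ is thus found with polynomially many queries. In item~4, one can take a facet of the convex hull of the sampled vectors that separates it from $\bar x$, or a hyperplane containing this hull if it is not full-dimensional. The map $\pi$ moves each point of $E$ by a nonnegative multiple of $v$, has determinant $1+\frac1{2n}$, and satisfies $\pi(E)\subseteq E^+$. The largest norm in $E^+$ is at most three times that in $E$, so all sampled points have $\|z\|\le3^K$.

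\subsection{Analysis}\label{sec:ana}

The quantity defining $j$ differs from $H_\rho(z)$ by at most $2L\zeta\le\frac12$. Hence
\begin{equation}\label{eq:j}
H_\rho(z)/2\le2^j\le3H_\rho(z)\quad\text{and}\quad j\le J.
\end{equation}
The sampled row has maximum value at a point within distance $\eta2^j+\zeta$ of $z$. Its value at $z$ is therefore at least
\begin{equation}\label{eq:good}
H_\rho(z)-2L(\eta2^j+\zeta)\ge\big(1-\tfrac1{2K}\big)H_\rho(z).
\end{equation}

\begin{lemma}\label{lem:run}
The expected number of iterations in a run is at most $I$.
\end{lemma}
\begin{proof}
Write $z_j=z+\eta2^j\psi$, and consider the potential
\[
\Psi(E,\rho)=\sum_{j=0}^J\mathbb{E}_{z,\psi}\big[\ln H_\rho(z_j)\big].
\]
As $1+L\|z_j\|\le2^J$, it lies in $[0,J(J+1)]$. It does not increase between stretches, because $\rho$ does not.

Call a sample \emph{isolated} if, at its point $z_j$, the best row exceeds every row with a different vector by more than $\omega\eta2^j$. Fix $z$, which determines $j$, and all coordinates of $\psi$ but one. As a function of the remaining coordinate, $H_\rho(z_j)$ is convex with at most three slopes, which differ by at least $\eta2^j$. So it has at most two breakpoints. If the sample is not isolated, then some coordinate of $\psi$ is within $\omega$ of one of its breakpoints. This has probability at most $2n\omega=1/(4q)$. The error in $\tilde y$ changes differences of values by at most $L\zeta<\omega\eta$, so for an isolated sample the query returns the best row at $z_j$.

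Given the state at the start of item~2, let $\tau$ be the smallest slack such that a sampled row has slack greater than $\tau$ with probability at most $1/(2q)$. A sampled row then has slack at least $\tau$ with probability at least $1/(2q)$. Call the iteration \emph{lucky} if all $q$ slacks are at most $\tau$. This has probability at least $\frac12$.

Consider a lucky iteration that neither stretches $E$ nor ends the algorithm. By Lemma~\ref{lem:gap}, $\tau>0$ and the next scale satisfies $\rho'\le2^{-J}\tau$. With probability at least $1/(4q)$, a fresh sample at scale $\rho$ is isolated and has slack at least $\tau$. At scale $\rho'$, all rows with the vector of such a sample have value at most $1+L\|z_j\|-2^J\le0$ at $z_j$. So $H_{\rho'}(z_j)$ is attained by a different vector, and
\[
H_{\rho'}(z_j)\le H_\rho(z_j)-\omega\eta2^j\le(1-\omega\eta/3)H_\rho(z_j),
\]
where we used that $H_\rho(z_j)\le3\cdot2^j$ by~\eqref{eq:j}. Hence $\Psi$ drops by at least $\omega\eta/(12q)$. A run therefore has at most $I/2$ lucky iterations, which proves the lemma.
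\end{proof}

\begin{lemma}\label{lem:stretch}
With probability at least $\frac12$, a run finds a simplex with gap $0$.
\end{lemma}
\begin{proof}
Call a stretch \emph{faulty} if a sampled row satisfies $(a-\bar x)\cdot v>0$ with probability greater than $1/(6K)$. There are at most $2\cdot3^{n^2}$ possible directions $v$, so an iteration makes a faulty stretch with probability at most $2\cdot3^{n^2}(1-\frac1{6K})^q$. By Lemma~\ref{lem:run} and the choice of $q$, a run has no faulty stretch with probability at least $\frac12$. We show that such a run cannot make $K$ stretches.

We claim that after $k$ stretches, $H_\rho\le(1+L)(1-\frac1{2K})^{-k}$ holds on all but a $k/(2K)$ fraction of $E$. This is true for $k=0$ and is preserved when $\rho$ decreases. In a stretch, call $z\in\pi(E)$ \emph{bad} if $H_\rho(\pi^{-1}(z))<(1-\frac1{2K})H_\rho(z)$. By~\eqref{eq:good}, a row sampled at a bad point $z$ has larger value at $z$ than at $\pi^{-1}(z)$, so it satisfies $(a-\bar x)\cdot v>0$. As the stretch is not faulty, the bad points have volume at most $\vol(E^+)/(6K)\le\vol(\pi(E))/(2K)$. Since $\pi$ preserves ratios of volumes, the claim follows.

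After $K$ stretches we would have $H_\rho\le2(1+L)$, and hence $\|z\|\le2(1+L)/\kappa$, on half of $E$. But $\vol(E)=2^n(1+\frac1{2n})^K$, which contradicts the choice of $K$.
\end{proof}

\subsection{Main theorem and multiple cost functions}\label{sec:multi}

\begin{thm}\label{thm:main}
There is a polynomial $\Pi$ with the following property. For every objective $\varphi$ with closed convex sublevel sets, every box $Q$ and every closed domain $D\subseteq\R^n$ of Helly number at most $h$, there is a randomized algorithm that, for every hidden system, returns a minimizer of $\varphi$ over $P\cap D$ or reports that $P\cap D=\emptyset$. The answer is always correct, and the expected number of queries is at most $\Pi(n,h)$.
\end{thm}
\begin{proof}
Lemmas~\ref{lem:run} and~\ref{lem:stretch} hold whatever simplex a run starts with. So the algorithm of Section~\ref{sec:alglp} finds $y^\circ$ in at most $2I$ iterations in expectation, each with polynomially many queries. By Lemma~\ref{lem:gap}, either $y^\circ\notin P$ and $P$ is empty, or $y^\circ$ maximizes $x\cdot y$ over $P$. This decides whether $P=\emptyset$ and implements \LP. The theorem now follows from Theorem~\ref{thm:red}.
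\end{proof}

Suppose now that $F^*$ has to become optimal for $k$ cost functions simultaneously, each with its own oracle. The hidden system is the union of the $k$ systems~\eqref{eq:inv}, and a query takes one call to each oracle.

\begin{cor}\label{cor:inv}
For every objective with closed convex sublevel sets, the inverse problem with $k$ arbitrary cost functions can be solved exactly with $k\cdot n^{O(1)}$ oracle calls in expectation. If $d$ coordinates of the deviation vector are required to be integers, then $k\cdot(2^dn)^{O(1)}$ calls suffice.
\end{cor}

\section{Deterministic algorithms}\label{sec:lower}

In contrast to Theorem~\ref{thm:lin}, randomization cannot be dispensed with for arbitrary costs. As in~\cite{BMV1}, let $\|p\|_{\infty,w}=\max_sw(s)|p(s)|$ and $\|w\|_{-1}=\sum_s1/w(s)$.

\begin{thm}\label{thm:lower}
Let $w(s)=2^{1-s}$ for $s\in[n]$. In the worst case, a deterministic algorithm for the inverse problem with an arbitrary cost function makes at least $\|w\|_{-1}=2^n-1$ calls for the objective $\|\cdot\|_{\infty,w}$, and at least $2^{n-1}-1$ calls for the objective $\|\cdot\|_1$.
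\end{thm}
\begin{proof}
Let $\cF=2^S$, $F^*=S$, $c(S)=0$, $D=\R^n$, $Q=[0,2^n]^n$ and $g=1/w$. With $\beta(Y)=-c(S\setminus Y)$, the constraints read $p(Y)\ge\beta(Y)$ for all $Y\subseteq S$, and the oracle returns a maximizer of $\beta(Y)-p(Y)$.

The adversary keeps a nonempty open interval $\Omega\subseteq(0,1)$ and a family of \emph{revealed} sets with fixed values $\beta(Y)\le g(Y)\inf\Omega$. At the start, $\Omega=(0,1)$ and only $\emptyset$ is revealed. Each $\lambda\in\Omega$ defines an instance in which $\beta(Y)=\lambda g(Y)$ for the unrevealed sets. The invariant is that all past answers are revealed sets and are correct in all these instances.

Consider a call at $p$. The numbers $g(Y)$ are distinct, and positive for $Y\neq\emptyset$. So there is a $\lambda_0\in\Omega$ for which no unrevealed set ties with another set. The adversary returns a maximizer $Y$ in this instance. If $Y$ was unrevealed, it is revealed with value $\lambda_0g(Y)$. Then $\Omega$ is replaced by a subinterval $(\lambda_0,\lambda_0+\delta)$ so short that $Y$ remains a maximizer. Earlier answers remain correct, because every set has a value that it had in one of the earlier instances.

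In the instance given by $\lambda$, the vector $\lambda g$ is feasible. If some set is unrevealed, its constraint shows that the minimum of $\|p\|_{\infty,w}$ is exactly $\lambda$. If two complementary sets are unrevealed, the minimum of $\|p\|_1$ is exactly $\lambda g(S)$. In either case, no single vector is optimal for all $\lambda\in\Omega$. As each call reveals at most one set, both bounds follow.
\end{proof}

\section{Conclusions}

We showed that polynomially many calls to the underlying problem determine an exactly optimal deviation vector, whatever the cost functions and the quasiconvex objective are, and that this requires randomization. Theorem~\ref{thm:main} uses nothing about inverse problems beyond the form of their constraints. It applies equally to intersections of polymatroids and to price polytopes given by demand oracles.

The result has two limitations. We made no attempt to optimize the degree of the polynomial, which is large. More importantly, Algorithm~\ref{alg:light} handles exponentially many guesses between oracle calls, so we do not obtain a polynomial running time. It remains open whether this work can be replaced by polynomially many arithmetic operations and minimizations of $\varphi$ over explicit polytopes with polynomially many facets.

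\begin{thebibliography}{99}\small\itemsep0em
\bibitem{AO} R.~K. Ahuja and J.~B. Orlin. Inverse optimization. \emph{Oper. Res.}, 49, 2001.
\bibitem{AW} G.~Averkov and R.~Weismantel. Transversal numbers over subsets of linear spaces. \emph{Adv. Geom.}, 12, 2012.
\bibitem{BO} A.~Basu and T.~Oertel. Centerpoints: a link between optimization and convex geometry. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{BMV1} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Newton-type algorithms for inverse optimization~I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv preprint, 2023.
\bibitem{BMV2} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Newton-type algorithms for inverse optimization~II: weighted span objective. arXiv:2302.13414, 2023.
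\bibitem{BKMS} M.~Braverman, G.~Kol, S.~Moran, and R.~R. Saxena. Near optimal distributed learning of halfspaces for two parties. In \emph{COLT}, 2021.
\bibitem{BT} D.~Burton and Ph.~L. Toint. On an instance of the inverse shortest paths problem. \emph{Math. Program.}, 53, 1992.
\bibitem{Cla} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.
\bibitem{CLM} B.~Cui, H.~Li, and X.~Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
\bibitem{DKNV} D.~Dadush, Z.~K. Koh, B.~Natura, and L.~A. V\'egh. An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.
\bibitem{DVZ} D.~Dadush, L.~A. V\'egh, and G.~Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026. Preliminary version in \emph{SODA}, 2022.
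\bibitem{DKT} I.~Diakonikolas, D.~M. Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}, 2021.
\bibitem{DV} J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Math. Program.}, 114, 2008.
\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.
\bibitem{GGJ} M.~X. Goemans, S.~Gupta, and P.~Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In \emph{IPCO}, 2017.
\bibitem{Heu} C.~Heuberger. Inverse combinatorial optimization: a survey on problems, methods, and results. \emph{J. Comb. Optim.}, 8, 2004.
\bibitem{MT} W.~Maass and Gy.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, vol.~1. MIT Press, 1994.
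\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Rad} T.~Radzik. Parametric flows, weighted means of cuts, and fractional combinatorial optimization. In \emph{Complexity in Numerical Optimization}. World Scientific, 1993.
\bibitem{SPLP} Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
\bibitem{Tar} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.}, 34, 1986.
\bibitem{ZL} J.~Zhang and Z.~Liu. A general model of some inverse combinatorial optimization problems and its solution method under $l_\infty$ norm. \emph{J. Comb. Optim.}, 6, 2002.
\end{thebibliography}

\end{document}
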